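\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\textbf{The Existence of Stable Coalitions\\ in Social Purpose Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask when a social purpose game with heterogeneous players and no transfers has a non-empty coalition of cooperators that nobody wishes to leave or to join. Gilles, Mallozzi and Messalli test stability at two marginal players. We show that a strict social purpose game can pass their test and have no stable coalition.

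We prove that the test is valid, and that a stable coalition exists for all benefit weights, in two classes of games. The first has linear benefits and proportional log-concave supply functions, ranked inversely to the weights. The second has quadratic benefits and a common quadratic cost, and even a lone cooperator moves first. The stable coalition may be a singleton.

For linear benefits and arbitrary quadratic costs, we determine exactly which weights guarantee a stable coalition for all costs, and which costs guarantee one for all weights. A ratio of at most $2$ between weights suffices, as does a ratio of at most $8$ between cost coefficients, and both constants are sharp. Without such restrictions, existence in this model is NP-complete.
\end{abstract}

\begin{description}
\item[Keywords:] Partial cooperation; Leadership equilibrium; Coalition stability; Heterogeneous players; Public goods.
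\item[JEL classification:] C72, D71, H41
\end{description}

\section{Introduction: Stable cooperation among unequal players}

In this paper we study the existence of stable coalitions in the \emph{social purpose games} of \citet{GMM}, henceforth GMM. Each player pays for her own contribution to a common benefit, which she values with an individual weight. One coalition of cooperators moves first and maximises the sum of its members' payoffs. The other players then respond non-cooperatively.

GMM rank the players by their weights and let the $k$ highest ranked cooperate. They call the level $k$ stable if the lowest ranked member wishes to stay and the highest ranked outsider does not wish to join. Their main result, Proposition 4.6, expresses these two conditions through the equilibrium strategies of a strict game with unique equilibria. Their Proposition 4.7 makes the conditions explicit for linear benefits and a common quadratic cost.

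Two questions remain. Do the two marginal conditions control the incentives of all other players? And does a stable coalition exist? GMM's abstract announces stable cooperation in strict games, but on that whole class the answer to both questions is no. We give positive answers on subclasses that contain their quadratic game, and we show where these answers stop.

\paragraph{Stable coalitions in social purpose games}
We call a non-empty coalition stable if \emph{no} player gains by changing her membership.

Theorem \ref{thm:ranked} concerns two classes in which the ranking by weights governs the incentives to cooperate. The first has linear benefits, and its costs generate proportional log-concave supply functions, smaller for higher ranked players. It includes every common cost function with convex marginal cost. The second has a quadratic benefit and a common quadratic cost, so that leadership affects the outcome. In both classes, for any number of players and any weights, the marginal test is necessary and sufficient, and some coalition of highest ranked players is stable. In the second class, existence requires that a lone cooperator also moves first. Example \ref{ex:nash} shows that it can fail otherwise.

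Theorem \ref{thm:sharp} drops all relations between weights and costs, for the payoffs $\alpha_i\sum_jx_j-x_i^2/(2b_i)$ with non-binding capacities. The weights $\alpha$ guarantee a stable coalition for every $b$ if and only if no three distinct players satisfy $\alpha_i<2\alpha_l<\alpha_j$. The parameters $b$ guarantee one for every $\alpha$ if and only if no three distinct players satisfy $b_i<8b_l<b_j$. Theorem \ref{thm:np} shows that deciding existence for a given pair $(\alpha,b)$ is NP-complete.

Singletons have to be admitted in these statements, already in GMM's quadratic game. Remarks \ref{rem:size} and \ref{rem:two} give conditions under which the stable coalition is larger. We make no existence claim for other concave benefit functions.

\paragraph{Relationship to the literature}
The stability concept is due to \citet{dAJGW}, and so is the device of selecting a largest internally stable size, which proves existence for identical players. \citet{Donsimoni} studies stable price-leading cartels of heterogeneous firms. The quadratic leadership model goes back to \citet{Barrett}. For identical players, \citet{KS} treat non-parametric costs and \citet{FFR} compare leadership with simultaneous moves.

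Agreements among unequal countries are studied by \citet{FR}, \citet{PZ} and \citet{DSS}. The work closest to Section \ref{sec:free} is \citet{FM}. They allow arbitrary asymmetry in benefits and costs, and show that even the grand coalition can be stable without transfers. The membership condition \eqref{eq:lq} below is standard in this literature. \citet{CGHT} analyse stability through abstract properties of heterogeneous agents, and \citet{EF} obtain existence by means of transfers. \citet{GPRZ} show that a process of entry and exit ends either at a stable coalition or in a periodic class. We are not aware of an earlier existence proof for Barrett's model with arbitrary weights and no transfers, or of an exact description of the heterogeneity that guarantees existence.

The membership game of Section \ref{sec:free} resembles the pay-or-play games of \citet{OST}, in which each player compares a fixed number with a monotone function of the set of participants. Elimination in the order of these numbers is the natural greedy method when that function is common to all players, and we claim no novelty for it. Our function is not monotone, and the work lies in controlling this failure. \citet{CTY} prove NP-completeness for a different participation game, with a provision threshold.

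\paragraph{Structure of the paper}
Section 2 presents a game without a stable coalition. Section 3 sets out the model. Section 4 treats the two ranked classes, and Section 5 treats arbitrary quadratic costs.

\section{A motivating case: A cycle of entry and exit}\label{sec:case}

Let player $i$ receive $\alpha_i\sum_jx_j-x_i^2/(2b_i)$, and write $A_S=\sum_{i\in S}\alpha_i$ and $B_S=\sum_{i\in S}b_i$. An outsider contributes $b_i\alpha_i$ and a member of a coalition $C$ contributes $b_iA_C$. When $i$ joins $S$, the members of $S$ raise their total contribution by $\alpha_iB_S$, and $i$ raises her own by $b_iA_S$. Her gain from joining is therefore
\begin{equation}\label{eq:lq}
\Delta_i(S)=\alpha_i^2B_S-\tfrac12\,b_iA_S^2 .
\end{equation}
Take three players with $\alpha=(1,1,3)$ and $b=(22,10,170)$. Every non-empty coalition admits a profitable deviation:
\begin{center}
\begin{tabular}{|l|ccccccc|}
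\hline
Coalition & $\{1\}$ & $\{3\}$ & $\{1,3\}$ & $\{2\}$ & $\{2,3\}$ & $\{1,2,3\}$ & $\{1,2\}$\\
\hline
Deviation & 2 joins & 2 joins & 2 joins & 3 joins & 1 joins & 3 leaves & 1 leaves\\
Gain & 17 & 125 & 112 & 5 & 4 & 52 & 1\\
\hline
\end{tabular}
\end{center}
The last four columns form a cycle. The game is strict and all its equilibria are unique. Moreover, the level $k=3$ is stable in the sense of GMM, since the marginal cooperator, player 1, wishes to stay. The grand coalition is broken by the player with the \emph{highest} weight, whom the marginal test does not examine.

\section{Social purpose games and stability}

The players are $N=\{1,\ldots,n\}$ with $n\ge2$ and weights $0<\alpha_1\le\cdots\le\alpha_n$. Player $i$ chooses $x_i\in[0,\overline Q]$ and receives
\[
\alpha_iH(X)-g_i(x_i),\qquad X=\sum_{j\in N}x_j .
\]
All functions are continuously differentiable, $H$ is non-decreasing and concave, and each $g_i$ is increasing and strictly convex. GMM call the game \emph{strict} if also $g_i''>0$. Our positive results do not need this last condition, and all our counterexamples satisfy it.

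In a \emph{partial cooperative leadership equilibrium} (PCLE) for a non-empty $C\subseteq N$, the members of $C$ maximise their total payoff, anticipating a Nash equilibrium among the outsiders. In every game below, both the outsiders' response and the PCLE are unique, as the computations will show. Let $\pi_i(C)$ be the resulting payoff. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$, and put
\[
\Delta_i(S)=\pi_i(S+i)-\pi_i(S)\quad\text{for }i\notin S\neq\varnothing,\qquad \Delta_i(\varnothing)=0 .
\]

\begin{definition}
A member $i\in C$ is \textbf{content} at $C$ if $\Delta_i(C-i)\ge0$. An outsider $j\notin C$ is content at $C$ if $\Delta_j(C)\le0$.
\begin{enumerate}
\item[(i)] A non-empty coalition $C$ is \textbf{stable} if every player is content at $C$.
\item[(ii)] Let $C_k=\{n-k+1,\ldots,n\}$. The \textbf{level} $k\in\{1,\ldots,n\}$ is stable if player $n-k+1$ and, when $k<n$, player $n-k$ are content at $C_k$.
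\end{enumerate}
\end{definition}

For $k\ge2$, part (ii) is GMM's Definition 4.5, up to one convention. We apply the PCLE to singletons too, whereas GMM replace the outcome for a lone cooperator by the Nash equilibrium. We call their choice the \emph{Nash convention} and say explicitly when we use it. The two conventions coincide when $H$ is linear.

\paragraph{Linear benefits}
The \emph{supply function} of player $i$ is
\[
s_i(t)=\arg\max_{0\le x\le\overline Q}\,\bigl(tx-g_i(x)\bigr).
\]
It is continuous and non-decreasing. If $H(X)=X$, an outsider contributes $s_i(\alpha_i)$ whatever the others do, and a member of $C$ contributes $s_i(A_C)$.

\begin{lemma}\label{lem:linear}
Let $H(X)=X$, $i\notin S$ and $Z=A_S+\alpha_i$. Then
\begin{equation}\label{eq:linear}
\Delta_i(S)=\alpha_i\sum_{l\in S}\bigl(s_l(Z)-s_l(A_S)\bigr)-\int_{\alpha_i}^{Z}\bigl(s_i(Z)-s_i(t)\bigr)\,dt .
\end{equation}
\end{lemma}

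\begin{proof}
The first term is the value to $i$ of the others' additional contributions. The function $\psi(t)=\max_x(tx-g_i(x))$ has derivative $s_i$. On joining, the quantity $\alpha_ix_i-g_i(x_i)$ changes from $\psi(\alpha_i)$ to $\psi(Z)-(Z-\alpha_i)s_i(Z)$, which gives the second term.
\end{proof}

\section{Emergence of collaboration among ranked players}

We consider two classes of games. The weights are arbitrary in both.

\begin{definition}
A social purpose game is of
\begin{enumerate}
\item[(i)] \textbf{class L} if $H(X)=X$ and $s_i=b_i\varphi$ on $[0,A_N]$, where $\varphi$ is log-concave and $b_1\ge\cdots\ge b_n>0$;
\item[(ii)] \textbf{class Q} if, for some $\gamma,b>0$, we have $g_i(x)=x^2/(2b)$ for all $i$, $H(X)=X-\gamma X^2/2$ for $X\le1/\gamma$, $H$ is constant beyond $1/\gamma$, and $\overline Q\ge1/\gamma$.
\end{enumerate}
\end{definition}

Class L contains every game with $H(X)=X$ and a common cost $g$ such that $g'$ is convex. Indeed, the supply function is then concave where it is positive, even if the capacity binds. It also contains the costs $g_i(x)=c_ix^\rho$ with $\rho>1$, $0<c_1\le\cdots\le c_n$ and a non-binding capacity. The game of GMM's Proposition 4.7 is the case $\rho=2$, $c_i=1$.

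\subsection{Existence and the marginal test}

\begin{theorem}\label{thm:ranked}
Consider a game of class L or Q. Let $k^*\ge1$ be the largest $k$ such that player $n-k+1$ is content at $C_k$.
\begin{enumerate}
\item[(a)] For every $k$, the coalition $C_k$ is stable if and only if the level $k$ is stable.
\item[(b)] The coalition $C_{k^*}$ is stable.
\end{enumerate}
In class Q under the Nash convention, (a) holds for $k\ge2$ and (b) holds if $k^*\ge2$.
\end{theorem}

\begin{proof}
If $k^*<n$, maximality gives $\Delta_{n-k^*}(C_{k^*})<0$. So the level $k^*$ is always stable, and (b) follows from (a). In turn, (a) follows from two claims.

\medskip\noindent\textbf{Claim A:} \emph{If $i<j$ belong to $C$ and $\Delta_i(C-i)\ge0$, then $\Delta_j(C-j)\ge0$.}

\medskip\noindent\textbf{Claim B:} \emph{If $i<j\le n-k$ and $\Delta_i(C_k)>0$, then $\Delta_j(C_k)>0$.}

\medskip\noindent\textbf{Both claims in class L.}
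Fix $C$ and let $Z=A_C$. By \eqref{eq:linear}, the gain of a member with parameters $(a,b)$ from staying is
\[
a(B_C-b)\bigl(\varphi(Z)-\varphi(Z-a)\bigr)-b\int_a^Z\bigl(\varphi(Z)-\varphi(t)\bigr)\,dt .
\]
This is non-decreasing in $a$ and non-increasing in $b$, which proves Claim A.

Next fix $S=C_k$ and let $A=A_S$. An outsider with parameters $(a,b)$ can have a positive gain only if $\varphi(a+A)>0$. Her gain divided by $\varphi(a+A)$ is then
\[
aB_S\left(1-\frac{\varphi(A)}{\varphi(a+A)}\right)-b\int_0^A\left(1-\frac{\varphi(a+t)}{\varphi(a+A)}\right)dt .
\]
For $t\le A$, log-concavity makes $\varphi(a+t)/\varphi(a+A)$ non-decreasing in $a$. The whole expression is therefore non-decreasing in $a$ and non-increasing in $b$. This proves Claim B.

\medskip\noindent\textbf{Equilibria in class Q.}
Replacing $x_i$ by $\gamma x_i$ and $\alpha_i$ by $\gamma b\alpha_i$, and multiplying payoffs by $b\gamma^2$, we may assume $\gamma=b=1$. With $p=\max\{1-X,0\}$, player $i$ receives $\alpha_i(1-\ell_i)/2$, where $\ell_i=p^2+x_i^2/\alpha_i$ is her \emph{loss}.

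Let a coalition $C$ of size $k$ and weight $A=A_C$ contribute $y$ in total, and put $D=1+A_{N\setminus C}$. The outsiders' unique equilibrium is $x_j=\alpha_jp$ with $p=\max\{1-y,0\}/D$. The coalition divides $y$ equally and minimises the strictly convex function $Ap^2+y^2/k$. Hence $y=kA/(D^2+kA)$, and
\begin{equation}\label{eq:loss}
\ell_i=\frac{D^2+A^2/\alpha_i}{(D^2+kA)^2}\quad(i\in C),\qquad
\ell_j=\frac{(1+\alpha_j)D^2}{(D^2+kA)^2}\quad(j\notin C).
\end{equation}
In the Nash equilibrium, $\ell_j=(1+\alpha_j)/(1+A_N)^2$.

Suppose that a player of weight $a$ joins a coalition of size $m-1\ge1$ with parameters $A$ and $D$. Put
\begin{gather*}
Z=A+a,\qquad E=D-a\ge1,\qquad R=D+\frac{(m-1)A}{D},\\
P=E^2+mZ,\qquad U=E^2+\frac{Z^2}{a},\qquad G=\frac{(1+a)P^2}{U}.
\end{gather*}
Her loss changes from $(1+a)/R^2$ to $U/P^2$, so her gain has the sign of $G-R^2$. The Nash convention changes only the case $m=2$, where $R$ becomes $D+A=E+Z$.

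\medskip\noindent\textbf{Claim A in class Q.}
The numbers $m$, $Z$, $E$ and $P$ are the same for all members of $C$. Hold them fixed and let $a$ range over $(0,Z]$. A member of weight $a$ is content if and only if
\begin{equation}\label{eq:stay}
R(a)\le\frac PE\,f(a),\qquad\text{where } f(a)=\sqrt{\frac{a(1+a)}{a+c}}\ \text{ and }\ c=\frac{Z^2}{E^2}.
\end{equation}
The function
\[
R(a)=E+a+(m-1)\left(\frac{E+Z}{E+a}-1\right)
\]
is convex and satisfies $R(Z)=E+Z$. The same is true of the constant $E+Z$ that replaces it under the Nash convention.

The function $f$ is concave. Indeed, with $\xi=1/a$, $\eta=1/(1+a)$ and $\zeta=1/(a+c)$,
\[
-4f''/f=(\xi-\eta)^2+2\zeta(\xi+\eta)-3\zeta^2 .
\]
The right side is concave in $\zeta$. It equals $(\xi-\eta)^2$ at $\zeta=0$ and $\eta^2$ at $\zeta=\xi$, so it is positive for $0<\zeta<\xi$.

The solutions of \eqref{eq:stay} thus form an interval. This interval contains $a=Z$, since there $U=E^2+Z\le P$ and
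\[
G\ge(1+Z)(E^2+Z)\ge(E+Z)^2
\]
by the Cauchy--Schwarz inequality. If the interval contains $\alpha_i$, it therefore contains $\alpha_j\in[\alpha_i,Z]$.

\medskip\noindent\textbf{Claim B in class Q.}
Under the Nash convention we need only $k\ge2$, where the formulas are unchanged. Hold $C_k$ fixed, and with it $m=k+1$, $A$, $D$ and $R$. Let $a$ range over $[\alpha_i,\alpha_j]$ and put $w=Z/a$. On this range $E\ge1$. Also $w\ge m\ge2$, because every member of $C_k$ has weight at least $a$. We have
\[
A=(w-1)a,\qquad P=E^2+mwa,\qquad U=E^2+w^2a .
\]

\emph{If $w\le E$, then $G>R^2$.} In this case $w-1<E+a$, so
\[
R=E+a+\frac{(m-1)(w-1)a}{E+a}<E+ma .
\]
The Cauchy--Schwarz inequality gives $(1+a)U\ge(E+wa)^2$, and expansion gives
\[
(E+wa)P-(E+ma)U=aE(w-m)(E-w)\ge0 .
\]
Hence $\sqrt G\ge(E+wa)P/U\ge E+ma>R$.

\emph{If $w\ge E$, then $G'(a)>0$.} Since $P'=m-2E$ and $U'=-(w^2-2w+2E)$,
\[
(1+a)\frac{G'}{G}=1+\frac{(1+a)(w^2-2w+2E)}{U}-\frac{(1+a)(4E-2m)}{P}.
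\]
Here $w^2-2w+2E>0$ and $U\le w^2(1+a)$. So the sum of the first two terms exceeds $1$, and it is at least
\[
2-\frac{2(w-E)}{w^2}\ge\frac{2E}{w}.
\]
The term that is subtracted is at most
\[
\frac{(4E-4)(1+a)}{E^2+2wa}\le\max\left\{\frac{4E-4}{E^2},\frac{2E-2}{w}\right\}\le\max\left\{1,\frac{2E-2}{w}\right\}.
\]
Thus $G'>0$.

Together, the two cases show that $G'(a)>0$ whenever $G(a)=R^2$. If we had $G(\alpha_i)>R^2\ge G(\alpha_j)$, the first point of $(\alpha_i,\alpha_j]$ with $G=R^2$ would satisfy $G'\le0$. This contradiction proves Claim B and the theorem.
\end{proof}

\begin{remark}\label{rem:size}
In class Q, with a lone cooperator leading, the case $w\le E$ above shows that $k^*\ge k$ whenever
\[
A_{C_k}\le\alpha_{n-k+1}\bigl(1+\gamma b\,A_{N\setminus C_k}\bigr).
\]
For any fixed weights, a coalition of at least $n-1$ players is therefore stable once $\gamma b$ is large enough.

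In GMM's quadratic game, \eqref{eq:lq} shows that the marginal cooperator at level $k\ge2$ is content if and only if $A_{C_{k-1}}^2\le2(k-1)\alpha_{n-k+1}^2$. This forces $k\le3$, and $k=3$ requires the three highest weights to be equal. Hence $k^*\ge2$ if and only if $\alpha_n\le\sqrt2\,\alpha_{n-1}$.
\end{remark}

\subsection{The role of the hypotheses}

Section \ref{sec:case} shows that the ordering of the $b_i$ cannot be dropped from class L. Neither can log-concavity, even when all players have the same cost.

\begin{example}
Let $H(X)=X$ and $\alpha=(3,4,5)$. First evaluate \eqref{eq:linear} for a common step function $\varphi$ that starts at $0$, jumps by $1$ at $t=5.5$ and jumps by $6$ at $t=8.5$. We obtain
\begin{gather*}
\Delta_3(\{1\})=4.5,\qquad\Delta_3(\{2\})=13.5,\qquad\Delta_3(\{1,2\})=38.5,\\
\Delta_1(\{3\})=0.5,\quad\Delta_2(\{1,3\})=19.5,\quad\Delta_1(\{2,3\})=-35.5,\quad\Delta_2(\{3\})=-0.5 .
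\end{gather*}
So player 3 joins every coalition that omits her, and the other four coalitions form a cycle of profitable deviations.

Now approximate $\varphi$ on $[0,12]$, boundedly and pointwise away from the jumps, by smooth functions $\tilde\varphi$ with $\tilde\varphi(0)=0$ and $\tilde\varphi'>0$. The seven signs persist for a close approximation. Setting $\overline Q=\tilde\varphi(12)$ and $g'=\tilde\varphi^{-1}$ gives a strict game with a common cost and no stable coalition.
\end{example}

The next example shows why the last sentence of Theorem \ref{thm:ranked} needs its qualification.

\begin{example}\label{ex:nash}
Take class Q under the Nash convention, with $\gamma=b=1$ and $\alpha=(20,L,2L)$. By \eqref{eq:loss}, the losses have the following leading terms as $L\to\infty$:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|ccccc|}
\hline
 & singletons & $\{1,2\}$ & $\{1,3\}$ & $\{2,3\}$ & $N$\\
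\hline
$\ell_1$ & $\frac{7}{3L^2}$ & $\frac{81}{320L^2}$ & $\frac{6}{5L^2}$ & $\frac{1029}{4L^2}$ & $\frac1{180}$\\
$\ell_2$ & $\frac1{9L}$ & $\frac1{4L^2}$ & $\frac1L$ & $\frac1{4L}$ & $\frac1{9L}$\\
$\ell_3$ & $\frac2{9L}$ & $\frac1{2L}$ & $\frac1{L^2}$ & $\frac1{8L}$ & $\frac1{18L}$\\
\hline
\end{tabular}
\end{center}
For large $L$, player 3 joins $\{1\}$ and $\{1,2\}$. Player 1 joins $\{2\}$ and $\{3\}$ and leaves $N$. Player 2 joins $\{1,3\}$ and leaves $\{2,3\}$. No coalition is stable.
\end{example}

\section{Emergence of collaboration under arbitrary quadratic costs}\label{sec:free}

For positive vectors $\alpha$ and $b$, let $\Gamma(\alpha,b)$ be the strict game with $H(X)=X$, $g_i(x)=x^2/(2b_i)$ and $\overline Q\ge A_N\max_ib_i$. The numbering of the players plays no role in this section. Define
\[
\theta_i=\frac{2\alpha_i^2}{b_i},\qquad T(S)=\frac{A_S^2}{B_S}\quad(S\ne\varnothing),\qquad T(\varnothing)=0 .
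\]
By \eqref{eq:lq}, a member $i$ is content at $C$ if and only if $\theta_i\ge T(C-i)$. An outsider $j$ is content if and only if $\theta_j\le T(C)$. We call $\theta_i$ the \emph{threshold} of player $i$. The function $T$ can fall when a player enters. The constants $2$ and $8$ arise in parts (c) and (d) of the following lemma.

\begin{lemma}\label{lem:T}
Let $S\ne\varnothing$ and $i\notin S$.
\begin{enumerate}
\item[(a)] $\frac12\min_{l\in S}\theta_l\le T(S)\le\frac12\sum_{l\in S}\theta_l$.
\item[(b)] If a member $l$ is content at $S$, then $T(S)\le\frac32\theta_l$.
\item[(c)] If $\theta_i<T(S)<T(S+i)$, then $\alpha_i<2A_S$ and $b_i<8B_S$.
\item[(d)] If $T(S+i)\le\theta_i$ and $T(S+i)<T(S)$, then $\alpha_i>2A_S$ and $b_i>8B_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The lower bound in (a) follows from $A_S^2\ge\sum_{l\in S}\alpha_l^2=\frac12\sum_{l\in S}\theta_lb_l$. The Cauchy--Schwarz inequality gives $T(S)\le T(S-l)+\theta_l/2$ for $l\in S$. This implies the upper bound in (a), and also (b).

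Put $u=\alpha_i/A_S$ and $v=b_i/B_S$, so that
\[
\frac{\theta_i}{T(S)}=\frac{2u^2}{v},\qquad\frac{T(S+i)}{T(S)}=\frac{(1+u)^2}{1+v}.
\]
The hypothesis of (c) reads $2u^2<v<2u+u^2$, which gives $u<2$ and $v<8$. In (d) we have $v>2u+u^2$ and
\[
(1+u)^2\le2u^2\left(1+\frac1v\right)<\frac{2u^2(1+u)^2}{2u+u^2}.
\]
Hence $u>2$, and then $v>8$.
\end{proof}

\subsection{Sharp conditions for existence}

\begin{theorem}\label{thm:sharp}
The games $\Gamma(\alpha,b)$ have the following properties.
\begin{enumerate}
\item[(a)] Suppose that there are no non-empty $S\subset N$ and distinct $i,j\notin S$ with
\begin{equation}\label{eq:obstruction}
\alpha_i<2A_S<\alpha_j\qquad\text{and}\qquad b_i<8B_S<b_j .
\end{equation}
Then a stable coalition exists and can be found with $O(n^2)$ arithmetic operations.
\item[(b)] Fix $\alpha$. The game $\Gamma(\alpha,b)$ has a stable coalition for every $b$ if and only if no three distinct players satisfy $\alpha_i<2\alpha_l<\alpha_j$.
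\item[(c)] Fix $b$. The game $\Gamma(\alpha,b)$ has a stable coalition for every $\alpha$ if and only if no three distinct players satisfy $b_i<8b_l<b_j$.
\end{enumerate}
In particular, a stable coalition exists if $\max_i\alpha_i\le2\min_i\alpha_i$ or if $\max_ib_i\le8\min_ib_i$. For every $n\ge3$, neither constant can be increased.
\end{theorem}

\begin{proof}
To prove (a), start with $C=N$ and examine the players one at a time, in non-decreasing order of thresholds. We maintain three properties: $C$ is non-empty, $C$ contains all unexamined players, and every examined player is content at $C$. At the end, $C$ is then stable.

Let $j$ be the next player. If $j$ is content, leave $C$ unchanged. Otherwise $T(C-j)>\theta_j$. In that case delete $j$, and then repeatedly delete an examined member who is not content at the current set, until no such member remains.

\medskip\noindent\textbf{Claim C:} \emph{Every set $S$ produced by these deletions satisfies $T(S)\ge\theta_j$.}

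\medskip\noindent
The claim holds for $C-j$. Suppose that it first fails when a player $i\neq j$ is deleted from $S+i$. Then
\[
\theta_i<T(S)<\theta_j\le T(S+i).
\]
So $S\neq\varnothing$, and Lemma \ref{lem:T}(c) gives $\alpha_i<2A_S$ and $b_i<8B_S$.

Let $i_0$ be the first player deleted after $j$, possibly $i$ itself. Put $S_0=C-j-i_0$, where $C$ is the coalition at the start of this round. Then $S\subseteq S_0$. Player $i_0$ was examined before $j$, was content at $C$, and is not content at $C-j$. Therefore
\[
T(S_0+j)\le\theta_{i_0}\le\theta_j\qquad\text{and}\qquad\theta_{i_0}<T(S_0).
\]
Lemma \ref{lem:T}(d) gives $\alpha_j>2A_{S_0}\ge2A_S$ and $b_j>8B_{S_0}\ge8B_S$. Thus \eqref{eq:obstruction} holds, contrary to the hypothesis. This proves Claim C.

By the claim, the set that remains is non-empty. Its outsiders have thresholds at most $\theta_j$, so they are content. Its examined members are content by construction, and no unexamined player was deleted. The three properties are thus restored. There are at most $n$ deletions in all, each followed by $O(n)$ comparisons. This proves (a).

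\medskip
For sufficiency in (b), suppose that $\alpha_i<2A_S<\alpha_j$ as in \eqref{eq:obstruction}. If $S=\{l\}$, then $(i,l,j)$ is a triple of the excluded kind. Otherwise, let $l$ have the largest weight in $S$ and let $i'$ be another member of $S$. Then $\alpha_{i'}<2\alpha_l<\alpha_j$. So the absence of such triples implies the hypothesis of (a). The same argument proves sufficiency in (c).

\medskip
For necessity, let $(i,l,j)$ be a triple as in (b) or (c). Whichever of $\alpha$ and $b$ is fixed, we can choose the other to obtain any positive thresholds. Choose
\[
\theta_l=2,\qquad\theta_i=1-\varepsilon,\qquad\theta_j=1+\varepsilon,
\]
and give the remaining players the thresholds $5^{-1},\ldots,5^{-(n-3)}$. Then $T(\{l\})=1$.

At $\varepsilon=0$ and for $h\in\{i,j\}$, the ratios $u=\alpha_h/\alpha_l$ and $v=b_h/b_l$ satisfy $v=2u^2$. Under either hypothesis we thus have $u<2$ for $h=i$ and $u>2$ for $h=j$. Since $T(\{l,h\})=(1+u)^2/(1+2u^2)$, it follows that $T(\{l,j\})<1<T(\{l,i\})$. By continuity, for small $\varepsilon\in(0,\frac12)$,
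\[
T(\{l,j\})<\theta_i<T(\{l\})<\theta_j<T(\{l,i\}).
\]
So $j$ joins $\{l\}$, $i$ joins $\{l,j\}$, $j$ leaves $\{l,i,j\}$, and $i$ leaves $\{l,i\}$. By Lemma \ref{lem:T}(a), player $l$ joins every non-empty subset of $\{i,j\}$.

Any other coalition $C$ contains one of the remaining players. Let $d$ be its member with the smallest threshold. If $C=\{d\}$, then $l$ joins. Otherwise every other member has a threshold above $2\theta_d$, so $T(C-d)>\theta_d$ by Lemma \ref{lem:T}(a), and $d$ leaves. Hence no coalition is stable.

Finally, the two ratio bounds exclude all such triples. A vector $(1,\ldots,1,r)$ contains one as soon as $r>2$ in (b), or $r>8$ in (c).
\end{proof}

\begin{remark}\label{rem:two}
If the largest threshold is at least twice the second largest, the player who holds it forms a stable singleton. If it is less than twice the second largest, one of these two players wishes to join any given singleton. Every stable coalition then has at least two members, and total effort strictly exceeds its Nash level.
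\end{remark}

\subsection{The complexity of existence}

Parts (b) and (c) of Theorem \ref{thm:sharp} give exact conditions on $\alpha$ alone and on $b$ alone. Unless $\mathrm P=\mathrm{NP}$, no exact condition on the pair can be checked in polynomial time.

\begin{theorem}\label{thm:np}
Given positive rational vectors $\alpha$ and $b$ in binary notation, it is NP-complete to decide whether $\Gamma(\alpha,b)$ has a stable coalition.
\end{theorem}

\begin{proof}
The stability of a given coalition can be checked in polynomial time. For hardness we use the NP-complete problem \textsc{Subset Sum} \citep{GJ}: given positive integers $w_1,\ldots,w_r$ and $W\le\overline w=\sum_iw_i$, decide whether $w(I)=\sum_{i\in I}w_i$ equals $W$ for some $I\subseteq\{1,\ldots,r\}$.

Put $M=100\,\overline w^{\,2}$. Introduce the following $r+3$ players, whose cost parameters are determined by $b=2\alpha^2/\theta$:
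\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|cccc|}
\hline
Player & $f$ & $h$ & $o$ & $i\in\{1,\ldots,r\}$\\
\hline
$\alpha$ & $M$ & $3M$ & $50M$ & $4w_i$\\
$\theta$ & $2M^2$ & $\frac65M^2$ & $(M+W-\frac12)^2$ & $(M+W-w_i+\frac12)^2$\\
\hline
\end{tabular}
\end{center}
Thus $b_f=1$ and $b_h=15$. Since $\overline w\le M/100$, the thresholds of $o$ and of $1,\ldots,r$ lie between $(0.99M)^2$ and $(1.01M)^2$.

For $I\subseteq\{1,\ldots,r\}$ let $K_I=\{f,h\}\cup I$. Then
\[
T(K_I)=\frac{(M+w(I))^2}{1+B_I/16},\qquad B_I\le\frac{32\,\overline w^{\,2}}{(0.99M)^2}<\frac{32}{98M}.
\]
Using $(1+t)^{-1/2}\ge1-t/2$ and $M+w(I)\le1.01M$, we obtain
\begin{equation}\label{eq:round}
M+w(I)-\tfrac12<\sqrt{T(K_I)}\le M+w(I).
\end{equation}

We first show that a stable coalition $C$ has the form $K_I$. If $o\in C$, then
\[
T(C)\le\frac{(54.04M)^2}{b_o}<0.6\,\theta_o ,
\]
which is below every threshold. This forces $C=N$. But $T(N-o)>\theta_o$ by \eqref{eq:round}, so $o$ leaves. Hence $o\notin C$.

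If $f\notin C$, Lemma \ref{lem:T}(b) gives $T(C)\le\frac32\cdot\frac65M^2<\theta_f$, so $f$ joins. Hence $f\in C$. For every $I$ we also have
\begin{equation}\label{eq:anchors}
T(I+f)\le(1.04M)^2<\theta_h,\qquad T(I+h)\le\frac{(3.04M)^2}{15}<\theta_f .
\end{equation}
The first of these bounds shows that $h\in C$, so $C=K_I$ for some $I$.

It remains to decide when $K_I$ is stable. By \eqref{eq:anchors}, players $f$ and $h$ are always content. By \eqref{eq:round} and integrality, $o$ is content if and only if $w(I)\ge W$. In that case $I\neq\varnothing$, and every outsider $i\in\{1,\ldots,r\}\setminus I$ is content too, since $\theta_i\le\theta_o$. Applying \eqref{eq:round} to $I-i$ shows that a member $i\in I$ is content if and only if $w(I)\le W$.

The stable coalitions are therefore exactly the sets $K_I$ with $w(I)=W$. The construction takes polynomial time, which completes the proof.
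\end{proof}

\end{document}
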